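# Limit Distributions of the Fitness-Proportional CMA-ES on Multimodal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where the ascent of the expected fitness performed by the covariance matrix adaptation evolution strategy (CMA-ES) comes to rest.

We study the rank-$\mu$ update with fitness-proportional weights, which Akimoto, Nagata, Ono and Kobayashi identified with natural gradient learning, for all constant learning rates in $(0,1]$. We adjoin the degenerate Gaussians to the statistical manifold and classify the possible limits by their rank. The fitness is a generic smooth positive function that vanishes at infinity. No concavity is assumed.

Our first result is that every run with the exact natural gradient converges. From almost every initial distribution, the limit is a point mass at a local maximum, and the rescaled covariance matrix tends to the inverse Hessian of $-\ln f$. Our second result is that the sampled algorithm does the same from every initial distribution if the population sizes satisfy $\sum_t1/\lambda_t<\infty$, apart from an escape to infinity of probability $O(\sum_t 1/\lambda_t)$. This fails if $\lambda_t=o(t)$. Finally, we show that the highest pass between any two local maxima is a Gaussian supported on a line, and that some exact run converges to it.

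## 1. Introduction

The CMA-ES [11] maximizes a fitness function $f$ on $\mathbb R^d$ by repeatedly fitting the mean and the covariance matrix of a Gaussian to weighted samples. Akimoto et al. [3] showed that, with weights proportional to $f$, its rank-$\mu$ update estimates the natural gradient of the logarithm of the expected fitness $J$. They also proved that an exact step does not decrease $J$ for any learning rates $\eta_m,\eta_C\in(0,1]$. Akimoto and Ollivier [4] extended this to quantiles and to other exponential families.

Monotone improvement does not say where the ascent ends. The update leaves a Gaussian unchanged whenever reweighting by $f$ preserves its first two moments. Every point mass has this property, so the algorithm might freeze on a slope. A Gaussian spread over several peaks can have it too, so the algorithm might never choose between them. We ask: *which Gaussians, and of which rank, occur as limits?*

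Earlier convergence results restrict the function, the initial state or the covariance matrix. Akimoto [1] and Kimura and Akimoto [13] allow full covariance adaptation, with other weights, on convex quadratic problems. The closest analysis is that of Carrillo et al. [6]. Their Gaussian iteration uses the same reweighting with a differently centered covariance, and they prove convergence to the optimum for quadratic objectives and for convex objectives in dimension one.

On multimodal functions, local convergence is known for isotropic strategies [2, 7], and Glasmachers [8] analyzes the global behavior of the (1+1)-ES. Andrieu et al. [5] prescribe the covariance matrices in advance. Ridenhour [16] assumes that their smallest eigenvalues are not summable. Zhou and Hu [18] use decreasing learning rates and obtain convergence to a limit set of a differential equation. To our knowledge, convergence to a local maximum has not been shown for full covariance adaptation with constant learning rates and an unrestricted start on a general class of multimodal functions.

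The first part of this paper proves such a theorem for exact and for sampled updates. It rests on two facts. First, $J$ satisfies the heat equation, and so a nondegenerate fixed point of rank $k$ has at least $k$ directions of ascent. Second, the inverse covariance matrix grows at most linearly in time. This prevents freezing, and it confines all limit points of a run to one affine subspace, although the fixed points form a continuum.

The second part deals with the exceptional initial distributions. They exist as soon as $f$ has two local maxima. The part that saddle points of $f$ play for ordinary gradient ascent is taken here by Gaussians of rank one.

Section 2 introduces the algorithm. Section 3 defines regular fitness functions and shows that they are generic. Section 4 proves the convergence theorems and shows that their main hypotheses cannot be dropped. Section 5 treats the passes between local maxima, and Section 6 gives a summary.

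## 2. The CMA-ES with Fitness-Proportional Weights

In this section we fix the notation and put the improvement theorem of [3] in a quantitative form.

**Expected Fitness.** Throughout, $f$ is *admissible*: it is positive and smooth, each of its derivatives is bounded, and $f(x)\to0$ as $|x|\to\infty$. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $K$ for constants that may change from line to line.

Let $\mathbb V$ be the space of pairs $\theta=(m,C)$ with $m\in\mathbb R^d$ and $C$ symmetric. Let $\Theta=\{C\succ0\}$ and $\bar\Theta=\{C\succeq0\}$. For $\theta\in\bar\Theta$, let $\pi_\theta$ be the law of $x=m+C^{1/2}z$, where $z\sim\mathcal N(0,I)$. Define

$$
J(\theta)=\mathbb E f(x),\qquad g(\theta)=\frac{\mathbb E\nabla f(x)}{J(\theta)},\qquad H(\theta)=\frac{\mathbb E\nabla^2 f(x)}{J(\theta)},\qquad q_\theta=\frac{f\,\pi_\theta}{J(\theta)} .
$$

As $\theta\to\infty$, the $\pi_\theta$-mass of every ball tends to zero. Hence the subsets $\{J\ge c\}$ of $\bar\Theta$ are compact for $c>0$. The heat equation for the Gaussian density gives the classical identity

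$$
DJ(\theta)[v,V]=\mathbb E\Big[v^\top\nabla f(x)+\tfrac12\operatorname{tr}\big(V\nabla^2f(x)\big)\Big]. \tag{1}
$$

By iteration, every derivative of $J$ on $\Theta$ is bounded and extends continuously to $\bar\Theta$. Taylor's formula therefore holds on the convex set $\bar\Theta$.

**Sampled Runs.** Fix $\eta_m,\eta_C\in(0,1]$ and population sizes $\lambda_t\ge d$. A *sampled run* starts at $\theta_0\in\Theta$. At time $t$ it draws $\lambda_t$ independent points $x_i=m_t+C_t^{1/2}z_i$, sets $w_i=f(x_i)/\sum_jf(x_j)$, and updates

$$
\begin{aligned}
m_{t+1}&=m_t+\eta_m\sum_i w_i(x_i-m_t),\\
C_{t+1}&=C_t+\eta_C\sum_i w_i\big((x_i-m_t)(x_i-m_t)^\top-C_t\big).
\end{aligned} \tag{2}
$$

This is the sampled natural gradient of $\ln J$ from [3, Section 4.2]. Almost surely $\theta_t\in\Theta$ for all $t$.

**Exact Runs.** Put $h(z)=(z,zz^\top-I)$. Gaussian integration by parts gives

$$
(u,U):=\mathbb E[f(x)h(z)]/J=\big(C^{1/2}g,\;C^{1/2}HC^{1/2}\big).
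$$

For an infinite population, (2) thus becomes $\theta_{t+1}=T(\theta_t)$, where

$$
T(m,C)=(m+\eta_mCg,\;C+\eta_CCHC). \tag{3}
$$

The map $T$ is defined on $\bar\Theta$ and commutes with affine changes of the variable $x$. It preserves $\Theta$ because $I+U\succ0$. An *exact run* is an orbit of $T$ in $\Theta$.

**Lemma 2.1.** *For $\theta\in\Theta$,*

$$
\ln J(T\theta)-\ln J(\theta)\ge\frac{\eta_m|u|^2+\eta_C|U|^2}{4(1+|U|)^2}.
$$

*Moreover, $J\ge J(\theta)$ on the segment from $\theta$ to $T\theta$.*

*Proof.* We evaluate the lower bound used in [3, Section 5.1]. Put $B=I+\eta_CU$. By Jensen's inequality,

$$
\begin{aligned}
2\ln\frac{J(T\theta)}{J(\theta)}&\ge2\,\mathbb E_{q_\theta}\ln\frac{d\pi_{T\theta}}{d\pi_\theta}\\
&=\eta_m(2-\eta_m)\,u^\top B^{-1}u+\operatorname{tr}\big((I-B^{-1})(I+U)\big)-\ln\det B .
\end{aligned}
$$

The first term is at least $\eta_m|u|^2/(1+|U|)$. An eigenvalue $\nu>-1$ of $U$ contributes to the other two terms the amount

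$$
\nu^2\int_0^{\eta_C}\frac{1-s}{(1+s\nu)^2}\,ds\ge\frac{\eta_C\,\nu^2}{2(1+|U|)^2}.
$$

This proves the inequality. The points of the segment are the updates with learning rates $(s\eta_m,s\eta_C)$, $0\le s\le1$, which proves the last claim. ∎

## 3. Stationary Distributions and Regular Fitness Functions

This section describes the candidates for the limit of a run. We then show that they are nondegenerate for almost every fitness.

### 3.1. Fixed Points and Stationary Points

**Fixed Points.** The *rank* of $\theta=(m,C)$ is the rank of $C$. Let

$$
\mathbb V_\theta=\{(v,V)\in\mathbb V:\ v\in\operatorname{ran}C,\ \operatorname{ran}V\subset\operatorname{ran}C\}.
$$

The Gaussians with the same support as $\pi_\theta$ form a $T$-invariant neighborhood of $\theta$ in $\theta+\mathbb V_\theta$. By (3), $\theta$ is fixed if and only if $Cg=0$ and $CHC=0$. Equivalently, $DJ(\theta)$ vanishes on $\mathbb V_\theta$. Equivalently again, $q_\theta$ and $\pi_\theta$ have the same first two moments. Let $\mathcal B_\theta$ be the restriction of the quadratic form $D^2\ln J(\theta)$ to $\mathbb V_\theta$.

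**Lemma 3.1.** *Let $\theta$ be a fixed point of rank $k\ge1$ at which $\mathcal B_\theta$ is nondegenerate. Then $\mathcal B_\theta$ has at least $k$ positive eigenvalues, and $DT(\theta)$ has an eigenvector in $\mathbb V_\theta$ with eigenvalue greater than one.*

*Proof.* Choose affine coordinates $x=(y,y_\perp)\in\mathbb R^k\times\mathbb R^{d-k}$ in which $\pi_\theta=\mathcal N(0,I_k)\otimes\delta_0$. Define the symmetric tensors

$$
\kappa_j=\mathbb E\big[\nabla_y^{\,j}f(y,0)\big]/J. \tag{4}
$$

Since $\theta$ is fixed, $\kappa_1=0$ and $\kappa_2=0$. Applying (1) twice gives

$$
\mathcal B_\theta(v,V)=\kappa_3[v\otimes V]+\tfrac14\kappa_4[V\otimes V]. \tag{5}
$$

This form vanishes on the $k$-dimensional subspace $\{V=0\}$. A subspace on which it is negative definite therefore has codimension at least $k$, and nondegeneracy gives the first claim.

By (3), the restriction of $DT(\theta)$ to $\mathbb V_\theta$ is $I+G\mathcal B_\theta$, where $G(v,V)=(\eta_mv,2\eta_CV)$ and $\mathcal B_\theta$ is read as a symmetric operator. The operator $G\mathcal B_\theta$ is similar to $G^{1/2}\mathcal B_\theta G^{1/2}$, which has a positive eigenvalue. ∎

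**Stationary Points.** The parameters of rank $k$ form a smooth manifold $M_k$. Its tangent vectors at $\theta$ are $(v,XC+CX^\top)$, with $v$ and $X$ arbitrary. By (1), $\theta$ is a critical point of $J|_{M_k}$ if and only if

$$
g=0\quad\text{and}\quad HC=0 .
$$

We then call $\theta$ *stationary*. Stationary points are fixed, but the converse fails: every $(x,0)$ is fixed, and it is stationary only if $\nabla f(x)=0$.

**Regular Fitness Functions.** We call $f$ *regular* if the following conditions hold.

- **(R1)** Distinct stationary points have distinct values of $J$.
- **(R2)** At every stationary point, $\ker H=\operatorname{ran}C$.
- **(R3)** At every stationary point $\theta$, the form $\mathcal B_\theta$ is nondegenerate.
- **(R4)** Every stationary point of rank $k$ is a nondegenerate critical point of $J|_{M_k}$.

These conditions do not involve the learning rates. In rank zero they say that $f$ is a Morse function with distinct critical values.

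**Lemma 3.2.** *If $f$ is regular, then $\{J\ge c\}$ contains finitely many stationary points for each $c>0$.*

*Proof.* Otherwise distinct stationary points $\theta_j$ converge to a stationary point of some rank $k$. For large $j$ we have $\operatorname{rank}C_j\ge k$ and, by (R2), $\operatorname{rank}H(\theta_j)\ge d-k$. Since $H(\theta_j)C_j=0$, it follows that $\theta_j\in M_k$. This contradicts (R4). ∎

### 3.2. Almost Every Fitness Is Regular

**Theorem 3.3.** *Let $f_0$ be positive and smooth. Let $O$ be an open set in the space of polynomials of degree at most four, such that $f_p=f_0e^{-p}$ is a Schwartz function for all $p\in O$. Then $f_p$ is regular for Lebesgue-almost every $p\in O$.*

For example, let $O$ consist of the polynomials with positive definite quartic part. This set has arbitrarily small elements. Then $f_0$ may be any admissible function. It may also be $e^{-\varphi}$ for any smooth $\varphi$ that is bounded below and has polynomially bounded derivatives, such as the Rastrigin or Rosenbrock function. The proof is a parametric transversality argument [10].

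*Proof.* Each point of $O$ is interior to a simplex with vertices $p_j\in O$, and on this simplex $e^{-p}\le\sum_je^{-p_j}$. By the Leibniz rule, all derivatives of $f_p(x)$ in $(x,p)$ are therefore bounded, locally uniformly in $p$. This justifies the differentiations below.

Fix $k$. Cover $M_k$ by countably many open sets $N$ on which the coordinates $(y,y_\perp)$ of Lemma 3.1 can be chosen smoothly in $\theta$. For $f=f_p$, define $\kappa_1,\dots,\kappa_4$ by (4). With $\tilde y=(1,y^\top)^\top$, put

$$
\beta=\mathbb E\big[\nabla_\perp f(y,0)\,\tilde y^\top\big]/J,\qquad \gamma=\mathbb E\big[\nabla_\perp^2f(y,0)\big]/J .
$$

Let $\Psi_0=(\kappa_1,\kappa_2,\beta)$ and $\Psi_1=(\kappa_3,\kappa_4,\gamma)$. These are smooth maps on $N\times O$. By (1) and integration by parts, the $\dim M_k$ components of $\Psi_0$ are those of the differential of $\ln J|_{M_k}$ in a smooth frame.

First we show that $(\Psi_0,\Psi_1)$ is a submersion. Fix $\theta$ and vary $p$ in the direction

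$$
\phi_0(y)+y_\perp^\top\Phi_1\tilde y+\tfrac12\,y_\perp^\top\Phi_2\,y_\perp,\qquad\deg\phi_0\le4 .
$$

The entries of $\kappa_1,\dots,\kappa_4$ are the $q_\theta$-means of the Hermite polynomials $\mathrm{He}_\alpha(y)$, $1\le|\alpha|\le4$. Their variations are $-\operatorname{Cov}_{q_\theta}(\mathrm{He}_\alpha,\phi_0)$. These can be prescribed freely, because $q_\theta$ has a positive density on $\mathbb R^k$. If $\phi_0=0$, the $\kappa_j$ do not vary, and $\beta$ varies by $-\Phi_1\mathbb E_{q_\theta}[\tilde y\tilde y^\top]$, which is arbitrary. If also $\Phi_1=0$, only $\gamma$ varies, by $-\Phi_2$. Hence the derivative is onto.

By parametric transversality, $0$ is a regular value of $\Psi_0(\cdot,p)$ for almost every $p$. This is (R4).

Next, at a stationary point we have $H=\operatorname{diag}(0,\gamma)$. So (R2) and (R3) hold there unless the product of $\det\gamma$ and the determinant of the form (5) vanishes, where empty determinants equal one. This product is a polynomial in $\Psi_1$. To see that it is not identically zero, take

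$$
\gamma=I,\qquad\kappa_3[v\otimes V]=\sum_iv_iV_{ii},\qquad\kappa_4[V\otimes V]=\mathbb E(y^\top Vy)^2 .
$$

Then the $V$-block of (5) is positive definite, and its Schur complement is negative definite.

The zero set of a nonzero polynomial lies in finitely many smooth hypersurfaces. Since $(\Psi_0,\Psi_1)$ is a submersion, the pairs $(\theta,p)$ violating (R2) or (R3) thus lie in finitely many submanifolds of $N\times O$ of dimension $\dim O-1$. Their projections to $O$ are null sets.

Finally, by the implicit function theorem, the stationary points that are nondegenerate in the sense of (R4) lie on countably many smooth local branches $p\mapsto\theta(p)$. Along a branch, the derivative of $\ln J$ in the direction of a quadratic polynomial $\phi$ is

$$
-\mathbb E_{q_\theta}\phi=-\mathbb E_{\pi_\theta}\phi .
$$

Distinct Gaussians differ in their first two moments. Hence, on the open set where two branches differ, the difference of their values of $\ln J$ has nonzero gradient, and so it vanishes only on a null set. This gives (R1) for almost every $p$. ∎

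## 4. Convergence to a Local Maximum

In this section we prove the two convergence theorems. A *peak* is a point $x^*$ with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\prec0$. We say that a run *converges to the peak* $x^*$ if

$$
m_t\to x^*\qquad\text{and}\qquad \eta_C\,t\,C_t\to\big(-\nabla^2\ln f(x^*)\big)^{-1}. \tag{6}
$$

**Theorem 4.1.** *Let $f$ be regular and $\eta_m,\eta_C\in(0,1]$. Every exact run converges to a stationary point $\theta^*$, and*

$$
C_t^{-1}/t\to-\eta_CH(\theta^*). \tag{7}
$$

*If $\theta^*$ has rank zero, the run converges to a peak. This is the case for Lebesgue-almost every $\theta_0\in\Theta$.*

**Theorem 4.2.** *Let $f$ be regular, $\eta_m,\eta_C\in(0,1]$, and $\Lambda=\sum_t1/\lambda_t<\infty$. For every $\theta_0\in\Theta$, almost surely either the sampled run converges to a peak or $J(\theta_t)\to0$. The second alternative has probability at most $K\Lambda$, where $K$ depends only on $f$, the learning rates and a positive lower bound for $J(\theta_0)$.*

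In particular, no exact run collapses onto a saddle point or a noncritical point of $f$, whatever its initial distribution.

We prove the two theorems together. Write

$$
\varepsilon_t=(\zeta_t,Z_t)=\sum_iw_ih(z_i)-(u_t,U_t)
$$

for a sampled run, and $\varepsilon_t=0$ for an exact run. In both cases

$$
\theta_{t+1}=T(\theta_t)+\Delta_t,\qquad\Delta_t=\big(\eta_mC_t^{1/2}\zeta_t,\ \eta_CC_t^{1/2}Z_tC_t^{1/2}\big).
$$

We denote by $\mathbb E_t$ the expectation given the past up to time $t$.

### 4.1. The Sampling Error

The following estimates for self-normalized averages are standard. We include a proof because we need them uniformly up to the boundary of $\bar\Theta$.

**Lemma 4.3.** *For $\theta_t$ in a compact subset of $\bar\Theta$,*

$$
|\mathbb E_t\varepsilon_t|+\mathbb E_t|\varepsilon_t|^2\le K/\lambda_t .
$$

*If the current parameter tends to $\theta^*\in\bar\Theta$ and the population size $\lambda$ tends to infinity, then the law of $\sqrt\lambda\,\Delta$ tends to a centered Gaussian with support $\mathbb V_{\theta^*}$.*

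*Proof.* Put $\bar h=(u,U)$ and

$$
a=\frac1{\lambda J}\sum_if(x_i)\big(h(z_i)-\bar h\big),\qquad b=\frac1{\lambda J}\sum_if(x_i)-1 .
$$

These are averages of independent centered variables whose moments of each order are uniformly bounded. So their $L^p$ norms are at most $K_p\lambda^{-1/2}$. We have

$$
\varepsilon=a-\varepsilon b=a-ab+\varepsilon b^2 .
$$

Since $|\varepsilon|\le\max_i|h(z_i)-\bar h|$, we also have $\|\varepsilon\|_{L^4}\le K\lambda^{1/4}$. Hölder's inequality gives $\|\varepsilon\|_{L^2}\le K\lambda^{-1/2}$, and then $|\mathbb E\varepsilon|=|\mathbb E[\varepsilon b]|\le K/\lambda$.

By Lyapunov's central limit theorem, $\sqrt\lambda\,\varepsilon=\sqrt\lambda\,a/(1+b)$ has a Gaussian limit. This limit is nondegenerate on $\mathbb V$, because $f>0$ and no nonzero linear functional of $h(z)$ is constant. At $\theta^*$, the linear map $\varepsilon\mapsto\Delta$ has range $\mathbb V_{\theta^*}$. ∎

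Let $L_t$ be linear maps determined by the past. Almost surely on the event that $\theta_t$ and $L_t$ are bounded,

$$
\sum_t|\varepsilon_t|^2<\infty\qquad\text{and}\qquad\sum_tL_t\varepsilon_t\ \text{converges}. \tag{8}
$$

To see this, multiply the terms by the indicator of $\{|\theta_t|+|L_t|\le n\}$ and apply Lemma 4.3 and the $L^2$ martingale convergence theorem, for each $n$. We will use (8) for finitely many sequences $L_t$.

Taylor's formula gives, uniformly for $\theta_t$ in a compact set,

$$
J(\theta_{t+1})-J(\theta_t)=\big[J(T\theta_t)-J(\theta_t)\big]+DJ(T\theta_t)[\Delta_t]+O(|\varepsilon_t|^2). \tag{9}
$$

The bracket is nonnegative by Lemma 2.1.

Suppose that $J(\theta_0)\ge2c>0$, and sum (9) until $J$ first falls below $c$. By Lemma 4.3, the last two terms of (9) add up to a martingale of variance at most $K\Lambda$ and a series whose expected absolute sum is at most $K\Lambda$. By the inequalities of Kolmogorov and Markov, $J$ ever falls below $c$ with probability at most $K\Lambda$. This is the bound in Theorem 4.2.

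Now apply the same bound from the first time $t\ge n$ with $J(\theta_t)\ge2c$, and let $n\to\infty$. It follows that the run is almost surely bounded on the event $\limsup J(\theta_t)>2c$. Hence almost surely the run is bounded or $J(\theta_t)\to0$. Exact runs are always bounded, by Lemma 2.1.

### 4.2. Convergence of Bounded Runs

The inverse covariance matrix accumulates averaged Hessians, a fact that also underlies the method of Khan et al. [12]. We use it to identify the limit.

**Proposition 4.4.** *Under the hypotheses of Theorems 4.1 and 4.2, every exact run, and almost every bounded sampled run, converges to a stationary point $\theta^*$ and satisfies (7). If $\theta^*$ has rank zero, the run converges to a peak.*

*Proof.* Constants may depend on the run.

*Step 1: the limit set.* Sum (9) and use (8). Since $J$ is bounded, the nonnegative brackets are summable and $J(\theta_t)$ converges. Lemma 2.1 gives

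$$
\sum_t\big(|u_t|^2+|U_t|^2\big)<\infty. \tag{10}
$$

In particular $\theta_{t+1}-\theta_t\to0$. So the set $\Omega\subset\bar\Theta$ of limit points is compact and connected. It consists of fixed points, and $J$ is constant on it.

*Step 2: linear growth of the inverse covariance.* Put $P_t=C_t^{-1}$, $H_t=H(\theta_t)$ and $\hat U_t=U_t+Z_t$. Then $\hat U_t\to0$. Inverting $C_{t+1}=C_t^{1/2}(I+\eta_C\hat U_t)C_t^{1/2}$ gives

$$
P_{t+1}=P_t-\eta_CH_t-\eta_CP_t^{1/2}Z_tP_t^{1/2}+R_t, \tag{11}
$$

where

$$
R_t=\eta_C^2\,P_t^{1/2}\hat U_t(I+\eta_C\hat U_t)^{-1}\hat U_tP_t^{1/2}\succeq0 .
$$

Since $U_tP_t^{1/2}=C_t^{1/2}H_t$, for large $t$ we have

$$
\operatorname{tr}R_t\le4|C_t^{1/2}H_t|^2+4|Z_t|^2\operatorname{tr}P_t. \tag{12}
$$

Hence $\operatorname{tr}P_{t+1}\le e^{\xi_t}\operatorname{tr}P_t+K$, where

$$
\xi_t=4|Z_t|^2-\eta_C\operatorname{tr}(P_tZ_t)/\operatorname{tr}P_t .
$$

The series $\sum\xi_t$ converges by (8). Therefore $\operatorname{tr}P_t\le Kt$ for $t\ge1$.

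*Step 3: most of the time is spent near one stationary point.* The continuous function $r(\theta)=|g|^2+|C^{1/2}H|^2$ vanishes exactly at the stationary points. By Step 2,

$$
r(\theta_t)=|P_t^{1/2}u_t|^2+|U_tP_t^{1/2}|^2\le Kt\big(|u_t|^2+|U_t|^2\big).
$$

Call a sequence *negligible* if its Cesàro means tend to zero. By Kronecker's lemma, $ta_t$ is negligible whenever $\sum a_t$ converges. So $r(\theta_t)$ is negligible, by (10).

It follows that $\Omega$ contains a stationary point. By (R1) it contains only one, say $\theta^*=(m^*,C^*)$. For any neighborhood of $\theta^*$, the values $r(\theta_t)$ are bounded away from zero at the large times spent outside it. These times therefore have density zero. Consequently, the Cesàro means of any continuous function of $\theta_t$ converge to its value at $\theta^*$.

*Step 4: there is no other limit point.* By Step 2, (8) and Kronecker's lemma, the sequences $P_t^{1/2}Z_tP_t^{1/2}$ and $P_t^{1/2}Z_tP_t^{1/2}m_t$ are negligible. So is $|R_t|$, by (12). With $H^*=H(\theta^*)$, averaging (11) gives $P_t/t\to-\eta_CH^*$, which is (7).

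Next, write

$$
P_{t+1}m_{t+1}-P_tm_t=(P_{t+1}-P_t)m_t+\eta_mP_t^{1/2}(I+\eta_C\hat U_t)^{-1}(u_t+\zeta_t).
$$

The first term on the right is $-\eta_CH_tm_t$ up to a negligible sequence. The squared norm of the second is at most $Kt(|u_t|^2+|\zeta_t|^2)$, so that term is negligible by the Cauchy–Schwarz inequality. Hence

$$
P_tm_t/t\to-\eta_CH^*m^*. \tag{13}
$$

Let $(m,C)\in\Omega$. From (7) and $P_tC_t=I$ we get $H^*C=0$. From (7) and (13) we get $H^*(m-m^*)=0$. By (R2), this means that

$$
\Omega\subset\theta^*+\mathbb V_{\theta^*}.
$$

Near $\theta^*$, the fixed points in this affine space are the critical points of the restriction of $J$ to it. By (R3), $\theta^*$ is isolated among them. Since $\Omega$ is connected, $\Omega=\{\theta^*\}$.

Finally, suppose that $C^*=0$. Then $\nabla f(m^*)=0$ and $H^*=\nabla^2\ln f(m^*)$. This matrix is negative semidefinite by (7) and invertible by (R2). So $m^*$ is a peak, and (7) gives (6). ∎

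### 4.3. Exclusion of Limits of Positive Rank

By Lemma 3.2 there are countably many stationary points. It remains to exclude convergence to a given one, $\theta^*$, of positive rank. The arguments are variants of the avoidance theorems of Lee et al. [14] and Pemantle [15]. We give them in full, since $\theta^*$ may lie on the boundary and $T$ need not be invertible.

Split $\mathbb V=\mathbb V_+\oplus\mathbb V_-$ into the spectral subspaces of $A=DT(\theta^*)$ for the eigenvalues of modulus greater than one and at most one. By Lemma 3.1, $\mathbb V_+\cap\mathbb V_{\theta^*}\ne\{0\}$. For small $\delta>0$, there are norms on the two subspaces such that

$$
\|A\xi_+\|\ge(1+3\delta)\|\xi_+\|,\qquad\|A\xi_-\|\le(1+\delta)\|\xi_-\| .
$$

Put $\|\xi\|=\|\xi_+\|+\|\xi_-\|$ and $\psi(\xi)=\|\xi_+\|-\|\xi_-\|$. The function $\psi$ is 1-Lipschitz. Let $W$ be a compact convex neighborhood of $\theta^*$ in $\bar\Theta$ on which $\|DT-A\|\le\delta$. With $\rho=1+2\delta$, we obtain

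$$
\psi(T\theta-T\theta')\ge\rho\,\psi(\theta-\theta')\qquad(\theta,\theta'\in W). \tag{14}
$$

*Proof of Theorem 4.1.* Let $W_\infty$ be the closed set of points whose orbits stay in $W$. By (14), $\psi(\theta-\theta')\le0$ for any two of its points. So $W_\infty$ meets each translate of $\mathbb V_+$ at most once, and it is a null set by Fubini's theorem.

The map $T$ is real analytic on $\Theta$, because $J$ is the integral of a bounded function against a Gaussian density. At a point $(x,0)$ we have $DT[v,V]=(v+\eta_mVg,V)$, which has determinant one. By continuity, $\det DT$ is not identically zero on $\Theta$, so it vanishes only on a null set. Off that set $T$ is a local diffeomorphism. Hence preimages of null sets under $T|_\Theta$ are null.

A run that converges to $\theta^*$ starts in $\bigcup_n(T|_\Theta)^{-n}(W_\infty\cap\Theta)$, which is therefore a null set. Proposition 4.4 completes the proof. ∎

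*Proof of Theorem 4.2.* Let $s_t(\theta)$ be the probability that a run in state $\theta$ at time $t$ stays in $W$ from then on. Suppose that $\theta_t\to\theta^*$ with positive probability. By Lévy's zero–one law, $s_t(\theta_t)\to1$ almost surely on this event. Choosing one sample path, we get a deterministic sequence $\vartheta_t\to\theta^*$ in $\Theta$ with $s_t(\vartheta_t)\to1$.

Since $\lambda_t\to\infty$, there are infinitely many $t$ with $\lambda_t=\min_{j\ge t}\lambda_j$. At such a time, start two independent runs $\theta_j,\theta'_j$ from $\vartheta_t$. If both stay in $W$, then iterating (14) and using the boundedness of $W$ gives

$$
\psi(\Delta_t-\Delta_t')\le Y:=\sum_{j\ge1}\rho^{-j}\Big(\|\Delta_{t+j}\|\,1_{\{\theta_{t+j}\in W\}}+\|\Delta'_{t+j}\|\,1_{\{\theta'_{t+j}\in W\}}\Big). \tag{15}
$$

By Lemma 4.3, $\mathbb E_{t+1}Y\le K_0\lambda_t^{-1/2}$, with $K_0$ independent of $t$. So, given the first step of both runs, $Y\le2K_0\lambda_t^{-1/2}$ has probability at least $1/2$.

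By the same lemma, $\sqrt{\lambda_t}\,(\Delta_t-\Delta'_t)$ tends in law to a Gaussian with support $\mathbb V_{\theta^*}$. This support meets the open set $\{\psi>2K_0\}$. Hence there is $c>0$ such that, for large $t$, the event $\psi(\Delta_t-\Delta_t')>2K_0\lambda_t^{-1/2}$ has probability at least $c$.

Thus (15) fails with probability at least $c/2$, and $s_t(\vartheta_t)^2\le1-c/2$ for infinitely many $t$. This is a contradiction. Section 4.1 and Proposition 4.4 complete the proof. ∎

### 4.4. Remarks

We show that neither the growth of the population nor regularity can simply be omitted.

**Population Size.** Theorem 4.2 applies to $\lambda_t\asymp t^\alpha$ for every $\alpha>1$. The exponent one is the threshold. Repeated refitting of a Gaussian to its own samples is known to destroy its variance [17], and for sublinear population sizes this effect outweighs selection.

**Proposition 4.5.** *Let $f$ be admissible and $\lambda_t=o(t)$. Fix any $x_0\in\mathbb R^d$ and $\epsilon>0$. The probability that the sampled run from $(x_0,C_0)$ satisfies $|m_t-x_0|\le\epsilon$ for all $t$ tends to one as $C_0\to0$.*

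*Proof.* Put $\sigma_t=\sum_j(C_t)_{jj}^{1/2}$. Let $\tau$ be the first time with $\sigma_t>(t+1)^{-4}$ or $|m_t-x_0|>\epsilon$. For $t<\tau$ we have $f(x_i)=f(m_t)(1+\delta_i)$ with $|\delta_i|\le K\sigma_t|z_i|$. The average $\hat h=\sum_iw_ih(z_i)$ satisfies

$$
\hat h-\frac1{\lambda_t}\sum_ih(z_i)=\frac1{\lambda_t}\sum_i\delta_i\big(h(z_i)-\hat h\big).
$$

By Lemma 4.3, $\mathbb E_t|\hat h|^2\le K$, so the right side has expected norm at most $K\sigma_t$. Hence

$$
(C_{t+1})_{jj}=(C_t)_{jj}(X+Y),
$$

where $X$ has the law of $1-\eta_C+\eta_C\chi^2_{\lambda_t}/\lambda_t$ and $\mathbb E_t|Y|\le K\sigma_t$.

Since $\mathbb EX=1$, we have $1-\mathbb E\sqrt X=\frac12\mathbb E(\sqrt X-1)^2\ge c/\lambda_t$ for some $c>0$. Indeed, $\lambda\,\mathbb E(\sqrt X-1)^2$ is positive for each $\lambda$, and its lower limit is positive by the central limit theorem and Fatou's lemma. For $t<\tau$ it follows that

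$$
\mathbb E_t\sigma_{t+1}\le\sigma_t\big(1-c/\lambda_t+K(t+1)^{-2}\big),\qquad\mathbb E_t|m_{t+1}-m_t|\le K\sigma_t .
$$

As $c/\lambda_t\ge6/t$ for large $t$, we get $\mathbb E[\sigma_t1_{\{\tau\ge t\}}]\le K\sigma_0(t+1)^{-6}$. Apply Markov's inequality to each $\sigma_t$ and to $\sum_{t<\tau}|m_{t+1}-m_t|$. This gives $\mathbb P(\tau<\infty)\le K\sigma_0$, with $K$ independent of $C_0$. ∎

**Flat Inflection Points.** Without regularity, an open set of exact runs can stop at a point that is not a local maximum.

**Proposition 4.6.** *Let $d=1$, and let $f$ be admissible with $f(x)=1+x^n$ near $0$, where $n$ is odd and $(n-1)\eta_C>2\eta_m$. For small $\epsilon>0$, every exact run from the region $\{-\epsilon<m<0,\ 0<C<\epsilon m^2\}$ converges to $(0,0)$.*

*Proof.* In this region, Taylor expansion of $f'$ and $f''$ at $0$ gives

$$
g=n|m|^{n-1}(1+O(\epsilon)),\qquad H=-n(n-1)|m|^{n-2}(1+O(\epsilon)).
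$$

Put $s=nC|m|^{n-2}=O(\epsilon)$. One step multiplies $m$ by $1-s(\eta_m+O(\epsilon))$ and $C$ by $1-s((n-1)\eta_C+O(\epsilon))$. So $|m|$, $C$ and $C/m^2$ decrease, and the region is invariant. If $|m_t|$ had a positive limit, then $\sum s_t<\infty$. But then $C_t$, and hence $s_t$, would have a positive limit, which is impossible. ∎

## 5. Rank-One Distributions between Two Peaks

In this section we show that the exceptional set in Theorem 4.1 is nonempty whenever $f$ has two peaks, and we identify the limit that separates them. We identify a peak $x$ with the parameter $(x,0)$.

The *pass level* of two peaks is the largest $c>0$ such that they lie in the same connected component of $\{J\ge c\}$. The maximum exists, because a decreasing intersection of compact connected sets is connected.

**Theorem 5.1.** *Let $f$ be regular. The pass level of any two distinct peaks is the value of $J$ at a stationary point of rank exactly one. For all $\eta_m,\eta_C\in(0,1]$, some exact run converges to this point.*

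By (7) and (R2), such a run keeps a positive variance in one direction, while its other $d-1$ principal variances decay like $1/t$. The reason for rank one is the classical fact that a nondegenerate mountain pass has a single direction of ascent, combined with Lemma 3.1. As in stratified Morse theory [9], we have to treat the directions along $M_k$ and across it separately.

*Proof.* By Lemma 2.1, an exact run and its limit stay in the component of $\{J\ge a\}$, or of $\{J>a\}$, in which the run starts. The components of $\{J>a\}$ are path connected, because $\bar\Theta$ is convex.

Near a peak $x$ we have $H\prec0$. So $J(m,C)\le f(m)\le f(x)$ there, and $J(m,C)=f(x)$ only at $(x,0)$. As $a\uparrow f(x)$, the component of $\{J\ge a\}$ containing the peak is therefore a neighborhood that shrinks to it. By Lemma 3.2 and Theorem 4.1, all runs that start near a peak converge to it.

First we construct the run. Let $c$ be the pass level of the peaks $x_1\neq x_2$. They are strict local maxima of $J$, so both lie in $\{J>c\}$. By the maximality of $c$, they lie in different components of this set. Let $\mathcal G$ be the component of $x_1$. Let $A_1$ and $A_2$ be the sets of $\theta\in\Theta$ whose runs converge to a peak inside and outside $\mathcal G$, respectively. By Theorem 4.1, their closures cover $\Theta$.

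By Lemma 3.2, we can choose $a\in(0,c)$ such that no stationary value lies in $(a,c)$. Join $x_1$ to $x_2$ by a path in $\{J>a\}$, and add a small multiple of $I$ to the covariance along it. This gives a path in $\Theta\cap\{J>a\}$ from $A_1$ to $A_2$. By connectedness, it contains a point $\theta_0\in\bar A_1\cap\bar A_2$. Since $T$ is continuous and preserves each $A_i$, the whole run from $\theta_0$ lies in $\bar A_1\cap\bar A_2$.

If $J(\theta_t)>c$ for some $t$, then one component of $\{J>c\}$ would meet both $A_1$ and $A_2$, which is impossible. So the limit $\theta^*$ has its value in $(a,c]$, and hence $J(\theta^*)=c$. The limit is not a peak, since a small neighborhood of a peak meets only one of the $A_i$. By Theorem 4.1, its rank $k$ is at least one.

Next, suppose that $k\ge2$. We claim that every $\theta\in\{J\ge c\}$ lies in the closure of $\{J>c\}$ and has a neighborhood that meets only one component of $\{J>c\}$. Granting the claim, this component depends on $\theta$ in a locally constant way. It is then the same for $x_1$ and $x_2$, which is a contradiction.

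The claim is clear if $J(\theta)>c$. Suppose that $J(\theta)=c$ and $\theta\ne\theta^*$. By (R1), $\theta$ is not stationary, so $DJ(\theta)[\theta'-\theta]>0$ for some $\theta'\in\bar\Theta$. There are then $s_0\in(0,1)$ and a convex neighborhood $N$ of $\theta$ such that $J$ increases strictly along

$$
s\mapsto\vartheta+s(\theta'-\vartheta),\qquad 0\le s\le s_0,
$$

for all $\vartheta\in N$. After shrinking $N$, the end points form a convex subset of $\{J>c\}$. This proves the claim at $\theta$.

Finally, let $\theta=\theta^*$, and use coordinates in which $C^*=\operatorname{diag}(I_k,0)$. Every nearby point of $\bar\Theta$ has the form

$$
\vartheta+\big(0,\operatorname{diag}(0,S)\big),
$$

where $\vartheta\in M_k$ is near $\theta^*$ and the Schur complement $S\succeq0$ is small. By (7) and (R2), $H(\theta^*)=\operatorname{diag}(0,\gamma)$ with $\gamma\prec0$. By (1), scaling $S$ down to zero therefore does not decrease $J$. So it suffices to prove the claim within $M_k$.

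By (R4) and the Morse lemma, $J-c=|\xi_+|^2-|\xi_-|^2$ in a coordinate ball of $M_k$ around $\theta^*$. Lemma 3.1 gives $\dim\xi_+\ge k\ge2$. Hence the part of the ball where $J>c$ is connected and has $\theta^*$ in its closure. This proves the claim, and so $k=1$. ∎

## 6. Summary

We determined the limits of natural gradient learning for expected fitness maximization, in the CMA-ES parameterization and over the whole range of learning rates found in [3]. Almost every quartic perturbation of the log-fitness gives a regular function. On a regular function, every exact run converges, and almost every run converges to a local maximum while learning the inverse Hessian there. Sampled runs do the same from every start when $\sum_t1/\lambda_t<\infty$, unless they escape to infinity, and the growth exponent one for $\lambda_t$ cannot be lowered. Limits of positive rank do occur: the pass between any two local maxima is a Gaussian on a line.

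Several questions remain. We have bounded the probability of escape in Theorem 4.2 but have not shown that it is zero. We do not know whether regularity can be weakened to the assumption that $f$ is a Morse function. Finally, the proofs use weights proportional to the fitness, and they do not cover rank-based weights, step-size adaptation or evolution paths.
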